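# A short convergence proof for multigrid methods for variational inequalities

Claude

*Autonomous unpublished manuscript*

**Abstract**

We give a short proof of the main theorem of [L. Badea, *Multigrid methods for variational inequalities*]. The theorem bounds the error of four algorithms, additive or multiplicative on each level and over the levels, for constrained minimization in a reflexive Banach space. It assumes a stable decomposition and a coercive functional which, on bounded sets, is uniformly convex and has a Hölder continuous derivative. We expand the functional at the starting point of the iteration. One computation then covers the four algorithms, uses no auxiliary lemma and gives smaller constants. We also verify the decomposition assumption directly for two-obstacle problems with linear elements on quasi-uniform meshes. For the model quadratic problem in the plane, the multicolour V-cycle with $J$ levels and an exact coarsest solve has a global convergence rate of at most $1-1/(1+CJ^2)$.

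**Keywords:** variational inequalities, non-quadratic minimization, subspace correction, multigrid methods, obstacle problems

**AMS subject classification:** 65N55, 65N30, 65K15

## 1 Introduction

Monotone multigrid methods for obstacle problems go back to Mandel [11] and Kornhuber [10], and they are surveyed by Gräser and Kornhuber in [9]. Global convergence rates of subspace correction methods were obtained by Tai and Xu [15] for unconstrained convex problems. Constraints were treated by Badea, Tai and Wang [5], Tai [14] and Badea [1]. In [2], Badea introduced four algorithms whose level convex sets depend on the current approximation (see also [3] and [4]). Theorem 2.1 of [2] gives their convergence rates, with explicit constants.

Other arguments are available for parts of this setting. Chen, Hu and Wise [7] give a short analysis of the unconstrained multiplicative method in Hilbert spaces. Park [12] treats purely additive methods as gradient methods. Under his decomposition assumption, he obtains a better exponent in the sublinear case. In [13], Park extends the Xu–Zikatanov identity to multiplicative methods for a quadratic functional plus a convex term in a Hilbert space. These results do not cover the whole theorem, and the only proof of it that we know is Badea's.

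That proof expands the functional at the point obtained by adding all the undamped corrections to the iterate $u^n$. For three of the algorithms, this point is not the next iterate and need not be admissible. A second convexity argument is therefore needed to return to $u^{n+1}$, and the derivatives are compared separately for each algorithm. One must also bound the norm of the sum of the corrections. This introduces a constant $C_1$, whose estimate for multigrid methods is the long Lemma 4.1 of [2].

We expand at $u^n$ instead, and these three steps disappear. Derivatives are compared only along the path which the algorithm has already followed. The price is one first-order term for each local problem, and this term is bounded by the decrease of the functional in that problem. The proof uses only convexity and the inequalities of Hölder and Bernoulli.

The general plan, which is to bound the error by the decrease in one iteration, is that of [15] and [2]. Estimating the error at the start of a cycle is familiar from block descent methods; see Beck, Pauwels and Sabach [6]. The argument closest to ours is Proposition 3.4 of [13]. There, in the quadratic multiplicative case, a rearrangement of the generalized identity also leads to the starting point, and the first-order terms are also absorbed by the decrease. We show that this mechanism needs neither the identity nor the quadratic structure, and that it applies to the four algorithms at once.

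Section 2 contains the algorithms, the theorem and its complete proof. The other two sections are applications. In Section 3 we verify the assumptions for two-obstacle problems, without partitions of unity. In Section 4 we write the multigrid rates in terms of the number of levels.

## 2 Abstract convergence result

Let $K$ be a nonempty closed convex subset of a reflexive Banach space $V\ne\{0\}$. Let $F:V\to\mathbf R$ be Gâteaux differentiable, and coercive on $K$ if $K$ is unbounded. We assume that there are $p,q>1$ and, for every $M>0$, constants $\alpha_M,\beta_M>0$ such that

$$
\alpha_M\|y-x\|^p\le\langle F'(y)-F'(x),y-x\rangle,\qquad
\|F'(y)-F'(x)\|_{V'}\le\beta_M\|y-x\|^{q-1} \tag{2.1}
$$

for $\|x\|,\|y\|\le M$. Letting $y\to x$ shows that $p\ge q$. Integrating the first inequality along a segment gives

$$
F(y)-F(x)\ge\langle F'(x),y-x\rangle+\frac{\alpha_M}{p}\|y-x\|^p,\qquad \|x\|,\|y\|\le M. \tag{2.2}
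$$

Thus $F$ is continuous and strictly convex. It has a unique minimizer on each nonempty closed convex subset of $K$, characterized by the usual variational inequality. We seek the minimizer on $K$:

$$
u\in K:\quad \langle F'(u),v-u\rangle\ge0\quad\text{for all }v\in K. \tag{2.3}
$$

Let $V_1,\dots,V_J$ be closed subspaces of $V$, let $V_{j1},\dots,V_{jI_j}$ be closed subspaces of $V_j$, and put $I=\max_jI_j$. We fix numbers $0<\beta_{jk}=\beta_{kj}\le1$ such that

$$
\langle F'(v+v_{kl})-F'(v),v_{ji}\rangle\le\beta_M\beta_{jk}\|v_{kl}\|^{q-1}\|v_{ji}\| \tag{2.4}
$$

whenever $v_{ji}\in V_{ji}$, $v_{kl}\in V_{kl}$ and $\|v\|,\|v+v_{kl}\|\le M$. By homogeneity, it makes no difference whether one also requires $\|v_{ji}\|\le M$, as in [2]. By (2.1), the choice $\beta_{jk}=1$ is always possible. We write $b=\max_k\sum_j\beta_{jk}$.

**Assumption 2.1.** *For each $w\in K$, closed convex sets $K_J,\dots,K_1$ are constructed recursively. Once corrections $w_k\in K_k$, $k>j$, have been chosen, the set $K_j$ satisfies*

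$$
0\in K_j\subset V_j,\qquad w+\sum_{k>j}w_k+K_j\subset K.
$$

We state the four algorithms of [2] together. For fixed $r,s\in(0,1]$, their damping factors $\lambda$ and $\mu$ are as follows.

| Algorithm | On each level | Over the levels | $\lambda$ | $\mu$ |
|---|---|---|---|---|
| 2.1 | multiplicative | multiplicative | $1$ | $1$ |
| 2.2 | additive | multiplicative | $r/I$ | $1$ |
| 2.3 | multiplicative | additive | $1$ | $s/J$ |
| 2.4 | additive | additive | $r/I$ | $s/J$ |

**Algorithms 2.1–2.4.** *Choose $u^0\in K$. Given $u^n\in K$, perform the following steps for $j=J,\dots,1$.*

*– If the algorithm is multiplicative over the levels, put $z_j=u^n+\sum_{k>j}w_k$ and construct $K_j$ from $w=u^n$ and $w_J,\dots,w_{j+1}$. Otherwise, put $z_j=u^n$ and construct $K_j$ from $w=u^n$ and zero corrections.*

*– For $i=1,\dots,I_j$, put $c_{ji}=\sum_{l<i}w_{jl}$ if the algorithm is multiplicative on each level, and $c_{ji}=0$ otherwise. With*

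$$
x_{ji}=z_j+c_{ji},\qquad K_{ji}=\{v\in V_{ji}:\ c_{ji}+v\in K_j\},
$$

*solve*

$$
w_{ji}\in K_{ji}:\quad\langle F'(x_{ji}+w_{ji}),v-w_{ji}\rangle\ge0\quad\text{for all }v\in K_{ji}. \tag{2.5}
$$

*– Put $w_j=\lambda\sum_iw_{ji}$.*

*The new iterate is $u^{n+1}=u^n+\mu\sum_jw_j$.*

By induction and convexity, $c_{ji}$ and all the partial sums $\lambda\sum_{i\le m}w_{ji}$ belong to $K_j$. Hence $0\in K_{ji}$ and $x_{ji}+K_{ji}\subset z_j+K_j\subset K$. In particular, (2.5) has a unique solution, and $u^{n+1}\in K$.

We fix $\sigma$ with $\frac{p}{p-q+1}\le\sigma\le p$ and write $\sigma'=\frac{\sigma}{\sigma-1}$. The lower bound on $\sigma$ means that $(q-1)\sigma'\le p$. In our notation, Assumptions 2.2 and 2.3 of [2] become a single statement.

**Assumption 2.2.** *There are $C_2>0$ and $C_3\ge0$ with the following property. Let $u,w\in K$ be arbitrary. Let the sets $K_{ji}$ be constructed as in the algorithm, with $w$ in place of $u^n$ and with arbitrary successive choices $w_{ji}\in K_{ji}$. Then there are $u_{ji}\in K_{ji}$ such that*

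$$
u-w=\sum_{j,i}u_{ji},\qquad
\sum_{j,i}\|u_{ji}\|^\sigma\le C_2^\sigma\|u-w\|^\sigma+C_3^\sigma\sum_{j,i}\|w_{ji}\|^\sigma .
$$

The set $K^0=\{v\in K:F(v)\le F(u^0)\}$ is bounded. Let $M>0$ be any bound for the norms of its elements, and put

$$
e_n=F(u^n)-F(u),\quad a=\frac{\alpha_M}{p},\quad t=\lambda\mu,\quad N=IJ,\quad
B=\beta_M\,I\,b\,N^{\frac1{\sigma'}-\frac{q-1}{p}},
$$

$$
A=\frac{1-t}{t}\,e_0^{\frac{p-q}{p-1}}
+\left(\frac{(BC_2)^p}{a^qt^{q-1}}\right)^{\frac1{p-1}}
+\frac{BC_3N^{\frac1\sigma-\frac1p}}{(at)^{q/p}}\,e_0^{\frac{p-q}{p(p-1)}}. \tag{2.6}
$$

The powers of $e_0$ are read as $1$ when $p=q$.

**Theorem 2.1.** *In the above setting, let Assumptions 2.1 and 2.2 hold. Let $u$ solve (2.3), and let $u^n$ be given by one of Algorithms 2.1–2.4. Then, for all $n\ge0$, we have $\|u\|,\|u^n\|\le M$ and $\|u^n-u\|^p\le\frac{p}{\alpha_M}e_n$. Moreover:*

*(i) if $p=q$, then*

$$
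e_n\le\Big(\frac{A}{A+1}\Big)^ne_0; \tag{2.7}
$$

*(ii) if $p>q$ and $\rho=\frac{p-q}{q-1}$, then*

$$
e_n\le\frac{e_0}{(1+nDe_0^\rho)^{1/\rho}},\qquad D=\frac{\rho}{(1+\rho)e_0^\rho+A^{1+\rho}}. \tag{2.8}
$$

*Proof. Step 1: the decrease in one iteration.* Put

$$
y_{ji}=x_{ji}+w_{ji},\qquad \delta_{ji}=F(x_{ji})-F(y_{ji}),\qquad \Delta=e_n-e_{n+1}.
$$

Since $w_{ji}$ minimizes $F(x_{ji}+\cdot)$ on $K_{ji}$ and $0\in K_{ji}$, we have $\delta_{ji}\ge0$. For $0\le m\le I_j$,

$$
F(z_j)-F\Big(z_j+\lambda\sum_{i\le m}w_{ji}\Big)\ge\lambda\sum_{i\le m}\delta_{ji},
\qquad
\Delta\ge\mu\sum_j\big(F(z_j)-F(z_j+w_j)\big).
$$

Indeed, each inequality is a telescoping identity when the corresponding iteration is multiplicative. When it is additive, it is Jensen's inequality, because $\lambda m\le1$ or $\mu J\le1$, respectively. Therefore

$$
\sum_{j,i}\delta_{ji}\le\Delta/t. \tag{2.9}
$$

The same inequalities show, by induction, that all the points $u^n$, $z_j+\lambda\sum_{i\le m}w_{ji}$, $x_{ji}$ and $y_{ji}$ lie in $K^0$. So does $u$, and (2.2) and (2.3) give $a\|u^n-u\|^p\le e_n$.

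By (2.2), $\delta_{ji}\ge a\|w_{ji}\|^p-\langle F'(y_{ji}),w_{ji}\rangle$. Together with (2.5), this yields

$$
\delta_{ji}\ge a\|w_{ji}\|^p-\langle F'(y_{ji}),v\rangle\quad\text{for all }v\in K_{ji}. \tag{2.10}
$$

Let $W=(\sum_{j,i}\|w_{ji}\|^p)^{1/p}$. Taking $v=0$ and summing, we get $W^p\le\Delta/(at)$.

*Step 2: the error at the start of the iteration.* Put $E=\|u-u^n\|$ and decompose $u-u^n=\sum u_{ji}$ by Assumption 2.2. We use (2.2) with $x=u^n$ and $y=u$, then (2.10) with $v=u_{ji}$, and (2.9):

$$
e_n+aE^p\le-\sum_{j,i}\langle F'(u^n),u_{ji}\rangle
\le\frac\Delta t+\sum_{j,i}\langle F'(y_{ji})-F'(u^n),u_{ji}\rangle. \tag{2.11}
$$

The point $y_{ji}$ is reached from $u^n$ by adding, in the order of the algorithm, first the terms $\lambda w_{kl}$ of $z_j-u^n$ (if any) and then the terms $w_{jl}$ of $y_{ji}-z_j$. Each correction occurs at most once, with a factor at most $1$. By Step 1, all the intermediate points lie in $K^0$. Applying (2.4) to each addition, we bound the last sum in (2.11) by

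$$
\begin{aligned}
\beta_M\sum_{j,i}\sum_{k,l}\beta_{jk}\|w_{kl}\|^{q-1}\|u_{ji}\|
&\le\beta_MIb\Big(\sum_{k,l}\|w_{kl}\|^{(q-1)\sigma'}\Big)^{\frac1{\sigma'}}\Big(\sum_{j,i}\|u_{ji}\|^\sigma\Big)^{\frac1\sigma}\\
&\le BW^{q-1}\big(C_2E+C_3N^{\frac1\sigma-\frac1p}W\big).
\end{aligned}
$$

The first line is Hölder's inequality with the weights $\beta_{jk}$, whose sum over either pair of indices is at most $Ib$. The second uses Assumption 2.2 and Hölder's inequality for at most $N$ terms, since $(q-1)\sigma'\le p$ and $\sigma\le p$.

For $\xi\ge0$ we have $\xi E-aE^p\le(\xi^p/a)^{1/(p-1)}$, because the left side is negative when $E>(\xi/a)^{1/(p-1)}$. We apply this with $\xi=BC_2W^{q-1}$, and insert $W^p\le\Delta/(at)$ and $e_n=e_{n+1}+\Delta$. Then (2.11) becomes

$$
e_{n+1}\le\frac{1-t}{t}\Delta
+\left(\frac{(BC_2)^p}{a^qt^{q-1}}\right)^{\frac1{p-1}}\Delta^{\frac{q-1}{p-1}}
+\frac{BC_3N^{\frac1\sigma-\frac1p}}{(at)^{q/p}}\Delta^{\frac qp}
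\le A\,\Delta^{\frac{q-1}{p-1}}, \tag{2.12}
$$

where the last inequality follows from $0\le\Delta\le e_0$.

*Step 3: the recursion.* If $p=q$, then (2.12) reads $e_{n+1}\le A(e_n-e_{n+1})$, which gives (2.7).

Let $p>q$. We may assume that $e_{n+1}>0$. Then (2.12) says that $e_n\ge(1+\eta)e_{n+1}$, where $\eta=e_{n+1}^\rho/A^{1+\rho}$. By Bernoulli's inequality $(1+\eta)^{1+\rho}\ge1+(1+\rho)\eta$,

$$
e_{n+1}^{-\rho}-e_n^{-\rho}\ge e_{n+1}^{-\rho}\Big(1-\frac{1+\eta}{1+(1+\rho)\eta}\Big)
=\frac{\rho}{(1+\rho)e_{n+1}^\rho+A^{1+\rho}}\ge D.
$$

Summing over the iterations gives (2.8). □

**Remark 2.1.** 1) The theorem contains Theorem 2.1 of [2], including its constants. The number $\varepsilon$ in [2, (2.43)] equals $a/(2BC_2)$. Replace $B$ by $2B$ and $C_3$ by $1+C_1C_2+C_3$ in (2.6), where $C_1$ is the constant of [2, (2.19)]. Then $A$ becomes exactly $\tilde C_1$ of [2, (2.45)] if $p=q=2$. If $p>q$, then $A$ becomes $\tilde C_3$ of [2, (2.47)], and $D$ becomes $\tilde C_2$ of [2, (2.49)]. These replacements increase $A$ and decrease $D$, so estimates (2.21)–(2.24) of [2] follow. For instance, if $p=q=2$,

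$$
A=\frac1t\Big(1-t+\frac{B^2C_2^2}{a^2}+\frac{BC_3}{a}\Big)
<\frac1t\Big(1-t+\frac{4B^2C_2^2}{a^2}+\frac{2B(1+C_1C_2+C_3)}{a}\Big)=\tilde C_1. \tag{2.13}
$$

2) The weighted Hölder inequality in Step 2 is Schur's test, and Step 3 reproves the recursion estimate of [15, Lemma 3.2]. They take the place of the two results which the proof in [2] quotes from [15].

## 3 Multilevel Schwarz methods

Let $\Omega_1\subset\dots\subset\Omega_J=\Omega$ be bounded domains in $\mathbf R^d$. Let $\mathcal T_j$ be a conforming, shape regular, quasi-uniform simplicial mesh of $\Omega_j$, with largest element diameter $h_j$. As in [2], we assume that:

- $\mathcal T_{j+1}$ refines $\mathcal T_j$ on $\Omega_j$, and $1<\gamma\le h_j/h_{j+1}\le C\gamma$;
- the nodes of $\mathcal T_j$ on $\partial\Omega_j$ lie on $\partial\Omega$;
- every point of $\Omega_{j+1}$ is within distance $Ch_j$ of $\Omega_j$.

The generic constant $C$ may depend on $\Omega$, $d$, $\sigma$, $\gamma$ and the constants in the geometric assumptions. It does not depend on $J$, $I$ or the mesh sizes.

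The space $V_j$ consists of the continuous piecewise linear functions on $\mathcal T_j$ which vanish on $\partial\Omega_j$, extended by zero to $\mathbf R^d$. We write $\|\cdot\|_{0,\sigma}$ for the norm of $L^\sigma(\mathbf R^d)$, and $\|\cdot\|_{1,\sigma}$, $|\cdot|_{1,\sigma}$ for the norm and seminorm of $W^{1,\sigma}$, where $1<\sigma<\infty$. We take $V=V_J$ with the norm $\|\cdot\|_{1,\sigma}$.

Each $V_{ji}$ is spanned by some of the nodal basis functions of $V_j$, and every basis function belongs to at least one $V_{ji}$. The subdomain $\Omega_j^i$ is the open set where some basis function of $V_{ji}$ is positive. We assume that $I_1=1$ and that, for $j\ge2$, the connected components of $\Omega_j^i$ have diameter at most $Ch_{j-1}$. The Friedrichs inequality then gives

$$
\|v\|_{0,\sigma}\le Ch_j|v|_{1,\sigma},\qquad v\in V_{ji},\ j\ge2. \tag{3.1}
$$

We consider $K=\{v\in V_J:\varphi\le v\le\psi\}$, where $\varphi,\psi\in V_J$ and $\varphi\le\psi$. We use the nonlinear interpolation $P_j:V_{j+1}\to V_j$ of [1] and [2] (see also [5] and [14]). At a node $x$ of $\mathcal T_j$,

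$$
P_jv(x)=\min_{\omega_x}v^+-\min_{\omega_x}v^-,
$$

where $\omega_x$ is the union of the elements containing $x$. This is the value of $v$ on $\omega_x$ which is closest to zero. The operator $P_j$ is order preserving. Let $Q(x,H)$ denote the closed ball with centre $x$ and radius $H$. There is a constant $\kappa$, with $2\le\kappa\le C$, such that for every $x\in\mathbf R^d$

$$
P_jv(x)\text{ lies between }0\text{ and }v(x),\qquad P_jv(x)\in v\big(Q(x,\kappa h_j)\big). \tag{3.2}
$$

Indeed, if $x\in\bar\Omega_j$, then $P_jv(x)$ is a convex combination of nodal values which belong to both of these intervals. Otherwise $P_jv(x)=0$, and $v$ vanishes either at $x$ or at a boundary node of $\mathcal T_j$ within distance $Ch_j$ of $x$.

The level convex sets of [2] are $K_j=\{v\in V_j:\varphi_j\le v\le\psi_j\}$, where

$$
\varphi_J=\varphi-w,\quad\psi_J=\psi-w,\quad
\varphi_j=P_j(\varphi_{j+1}-w_{j+1}),\quad\psi_j=P_j(\psi_{j+1}-w_{j+1}). \tag{3.3}
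$$

We need a form of the classical discrete Sobolev inequality. Put

$$
\operatorname{osc}_Hv(x)=\max_{Q(x,H)}v-\min_{Q(x,H)}v,\qquad
C_{d,\sigma}(H,h)=\begin{cases}1&\text{if }\sigma>d,\\ (1+\ln\frac Hh)^{\frac{d-1}d}&\text{if }\sigma=d,\\ (\frac Hh)^{\frac{d-\sigma}\sigma}&\text{if }\sigma<d.\end{cases}
$$

**Lemma 3.1.** *If $v\in V_J$ and $H\ge h_J$, then*

$$
\|\operatorname{osc}_Hv\|_{0,\sigma}\le CH\,C_{d,\sigma}(H,h_J)|v|_{1,\sigma}.
$$

*Proof.* Let $h=h_J$ and $Q=Q(x,H)$, and let $v_Q$ be the mean of $v$ on $Q$. The potential estimate [8, Lemma 7.16], valid for any $v\in W^{1,1}(Q)$, states that

$$
|v(y)-v_Q|\le C\int_Q|y-z|^{1-d}|\nabla v(z)|\,dz\quad\text{for a.e. }y\in Q,
$$

with $C$ depending only on $d$. On each $\tau\in\mathcal T_J$ the gradient of $v$ is constant, and

$$
\int_\tau|y-z|^{1-d}dz\le C\int_\tau(|y-z|+h)^{1-d}dz.
$$

This comparison holds pointwise if $\operatorname{dist}(y,\tau)\ge h$, and otherwise both integrals are of order $h$. The elements meeting $Q$ lie in $Q(x,2H)$. Hence Hölder's inequality and polar coordinates give

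$$
\operatorname{osc}_Hv(x)\le C\Big(\int_h^{4H}\xi^{\sigma'(1-d/\sigma)-1}d\xi\Big)^{\frac1{\sigma'}}\|\nabla v\|_{L^\sigma(Q(x,2H))}.
$$

The factor in front of the norm is at most $CH^{1-d/\sigma}C_{d,\sigma}(H,h)$. We raise the inequality to the power $\sigma$ and integrate in $x$. Fubini's theorem contributes a factor $CH^d$, and the result follows. □

Let $S=\big(\sum_{j=1}^JC_{d,\sigma}(h_j,h_J)^\sigma\big)^{1/\sigma}$.

**Proposition 3.1.** *The sets defined by (3.3) satisfy Assumptions 2.1 and 2.2, with*

$$
C_2=CS,\qquad C_3=\begin{cases}C(IJ)^{1/\sigma'}S&\text{for Algorithms 2.1 and 2.2},\\0&\text{for Algorithms 2.3 and 2.4}.\end{cases} \tag{3.4}
$$

*Proof.* We have $0\in K_J=K-w$. If $w_{j+1}\in K_{j+1}$, then (3.2) gives

$$
\varphi_{j+1}-w_{j+1}\le\varphi_j\le0\le\psi_j\le\psi_{j+1}-w_{j+1}.
$$

Thus $0\in K_j$ and $w_{j+1}+K_j\subset K_{j+1}$, which implies Assumption 2.1.

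*Step 1: the decomposition.* Let $u$, $w$ and $w_{ji}$ be as in Assumption 2.2. Denote by $\bar w_j\in K_j$ the corrections used in (3.3). Thus $\bar w_j=\lambda\sum_iw_{ji}$ for Algorithms 2.1 and 2.2, and $\bar w_j=0$ for the other two. Following [2], put

$$
v_J=u-w,\qquad v_j=P_j(v_{j+1}-\bar w_{j+1})\ \ (1\le j<J),\qquad v_0=0,\qquad u_j=v_j-v_{j-1}.
$$

Then $\sum_ju_j=u-w$. Since $P_j$ preserves order, $v_j\in K_j$ for $1\le j\le J$. For $j\ge2$, (3.2) shows that $u_j(x)$ lies between $v_j(x)$ and $\bar w_j(x)$. Hence $u_j\in K_j$ for all $j$.

Assign each interior node of $\mathcal T_j$ to the *first* subdomain $\Omega_j^i$ which contains it. Let $u_{ji}\in V_{ji}$ equal $u_j$ at the nodes assigned to $\Omega_j^i$ and vanish at the other nodes. Then $\sum_iu_{ji}=u_j$. At the nodes assigned to $\Omega_j^i$ we have $c_{ji}=0$. So, at every node, $c_{ji}+u_{ji}$ agrees with one of the functions $u_j,c_{ji}\in K_j$. Since $\varphi_j,\psi_j\in V_j$, it follows that $u_{ji}\in K_{ji}$.

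*Step 2: stability.* Put $R=|u-w|_{1,\sigma}+\sum_{k,l}|w_{kl}|_{1,\sigma}$ for Algorithms 2.1 and 2.2, and $R=|u-w|_{1,\sigma}$ for the other two. By (3.2), for $j<J$ and any $H>0$,

$$
\operatorname{osc}_Hv_j\le\operatorname{osc}_{H+\kappa h_j}v_{j+1}+\operatorname{osc}_{H+\kappa h_j}\bar w_{j+1}.
$$

We iterate this inequality, starting from $H_j=\kappa h_{j-1}$, where $h_0=h_1$. The mesh sizes decrease geometrically, so all the radii are bounded by some $H_j'\le Ch_j$. Therefore

$$
\operatorname{osc}_{H_j}v_j\le\operatorname{osc}_{H_j'}(u-w)+\sum_{k>j}\operatorname{osc}_{H_j'}\bar w_k,
$$

and Lemma 3.1 gives, for $1\le j\le J$,

$$
\|\operatorname{osc}_{H_j}v_j\|_{0,\sigma}+\|\operatorname{osc}_{H_j}\bar w_j\|_{0,\sigma}\le Ch_jC_{d,\sigma}(h_j,h_J)R. \tag{3.5}
$$

Let $j\ge2$ and $g=v_j-\bar w_j$. Then $u_j=\bar w_j+g-P_{j-1}g$, so $|u_j|\le|\bar w_j|+\operatorname{osc}_{H_j}g$ by (3.2). Also, $\|\bar w_j\|_{0,\sigma}\le Ch_jR$ by (3.1). Scaling on the elements and (3.5) now give

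$$
\sum_i|u_{ji}|_{1,\sigma}^\sigma\le Ch_j^{d-\sigma}\sum_{x\text{ node of }\mathcal T_j}|u_j(x)|^\sigma
\le Ch_j^{-\sigma}\|u_j\|_{0,\sigma}^\sigma\le C\,C_{d,\sigma}(h_j,h_J)^\sigma R^\sigma.
$$

For $j=1$ the same final bound follows from (3.5), because $u_{11}=v_1$ and $|\nabla v_1|\le Ch_1^{-1}\operatorname{osc}_{H_1}v_1$ almost everywhere. Summing over $j$ and using the Friedrichs inequality in $\Omega$, we obtain $\sum_{j,i}\|u_{ji}\|_{1,\sigma}^\sigma\le CS^\sigma R^\sigma$. Hölder's inequality for the sum in $R$ yields (3.4). □

The constant $C_2$ in [2, (3.43)] contains a further factor $(J-1)^{1/\sigma'}$. It is absent here because $u-w$ is kept apart from the corrections when Hölder's inequality is applied.

## 4 Multigrid methods

On each level $j\ge2$, colour the interior nodes so that the nodes of any element have different colours. By shape regularity, this can be done with $I\le C$ colours. Let $V_{ji}$ be spanned by the basis functions of colour $i$. These functions are positive on disjoint open sets of diameter at most $2h_j$, so the assumptions of Section 3 hold. The coarsest problem is solved exactly.

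We consider the model functional of [2],

$$
F(v)=\frac1\sigma\|v\|_{1,\sigma}^\sigma-L(v), \tag{4.1}
$$

where $L$ is linear and continuous. For $j\ge2$, each problem (2.5) splits into independent one-dimensional problems, and Algorithm 2.1 is a monotone multigrid V-cycle with multicolour ordering.

For $\sigma\ne2$, (2.1) holds with $p=\max(2,\sigma)$ and $q=\min(2,\sigma)$ (see [2, Section 3]). Then (2.8) applies with the constants (3.4) and $b\le J$. We do not try to improve this bound on $b$. For $\sigma=2$ we have the following result, in which $C$ may also depend on $r$ and $s$.

**Corollary 4.1.** *For the above decomposition and the functional (4.1) with $\sigma=2$,*

$$
\tfrac12\|u^n-u\|_{1,2}^2\le e_n\le\Big(1-\frac1{1+A}\Big)^ne_0,\qquad
A\le\begin{cases}CS^2&\text{for Algorithms 2.1 and 2.2},\\ CJS^2&\text{for Algorithms 2.3 and 2.4}.\end{cases}
$$

*Here $S^2=J$ if $d=1$, $S^2\le CJ^2$ if $d=2$, and $S^2\le Ch_1/h_J$ if $d=3$.*

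*Proof.* We have $p=q=2$ and $\alpha_M=\beta_M=1$. We recall the proof of the strengthened Cauchy–Schwarz inequality (see [16]). Let $j<k$, $v\in V_j$ and $w\in V_{kl}$. On each $\tau\in\mathcal T_j$, integration by parts and scaling give

$$
\Big|\int_\tau\nabla v\cdot\nabla w\Big|=\Big|\int_{\partial\tau}w\,\partial_\nu v\Big|
\le C(h_jh_k)^{-1/2}\|\nabla v\|_{L^2(\tau)}\|w\|_{L^2(\tau)}.
$$

We sum over $\tau$, add the $L^2$ product, and apply (3.1) to $w$. This yields

$$
|(v,w)_{1,2}|\le C(h_k/h_j)^{1/2}\|v\|_{1,2}\|w\|_{1,2}.
$$

Hence (2.4) holds with $\beta_{jk}=\min(1,C\gamma^{-|j-k|/2})$, and $B=Ib\le C$. From (2.13), (3.4) and $S^2\ge J$, we get

$$
A\le C(1+S^2+J^{1/2}S)/t\le CS^2/t.
$$

The result follows from Theorem 2.1, the values of $t$ and the definition of $S$. □

For $d=2$, the rate of Algorithms 2.1 and 2.2 is thus at most $1-1/(1+CJ^2)$, and that of Algorithms 2.3 and 2.4 is at most $1-1/(1+CJ^3)$. The corresponding powers in [2] are $J^3$ and $J^4$. Sharp mesh-dependent bounds for monotone multigrid with quadratic functionals are the subject of [13, Section 7], so we claim no priority for the rate of Algorithm 2.1.
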